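\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\D}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sq}[1]{\langle #1\rangle}
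\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Infinitely many phase transitions in hypergraph upper tails]
{Infinitely many phase transitions in the upper tail problem for random hypergraphs of large uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The upper tail problem concerns the probability that a binomial random hypergraph contains at least $1+\delta$ times the expected number of copies of a fixed hypergraph $H$. We consider densities $p\to0$ with $p\ge n^{-c_H}$. For graphs, the large deviation rate is the value of an explicit finite-dimensional optimization problem, and Liu and Zhao conjectured a formula of this kind for all hypergraphs.

We show that there can be no general formula of this kind in large uniformity. For every sufficiently large $r$ we construct a connected $r$-uniform hypergraph $H$ and an interval of values of $\delta$ on which the rate exists, has infinitely many points of non-differentiability, and fails to be analytic on a set of positive measure. On this interval, no construction with a bounded number of vertex classes is asymptotically optimal, and it is undecidable whether the rate at a given rational $\delta$ equals a given rational number. These results follow from a universality theorem, which realizes a class of piecewise polynomial optimization problems over probability measures exactly as upper tail problems.
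\end{abstract}

\maketitle

\section{Introduction}

\subsection{The upper tail problem}

Let $H$ be a fixed $r$-uniform hypergraph (an \emph{$r$-graph}) with maximum degree $\D\ge2$, and let $X_H$ count its copies in the binomial random $r$-graph $G^{(r)}_{n,p}$. The upper tail problem, popularized by Janson and Ruci\'nski \cite{JR}, is to estimate how unlikely it is that $X_H\ge(1+\delta)\EE X_H$. When $p$ tends to zero, but not too quickly, one looks for a \emph{rate} $\rho_H(\delta)$ such that
\begin{equation}\label{eq:rate}
\PP\bigl(X_H\ge(1+\delta)\EE X_H\bigr)
=\exp\Bigl(-\bigl(\rho_H(\delta)+o(1)\bigr)\frac{n^rp^{\D}}{r!}\log(1/p)\Bigr).
\end{equation}

For graphs the rate is known. The work of Chatterjee and Varadhan \cite{CV}, Chatterjee and Dembo \cite{CD}, and Eldan \cite{Eld} reduces the question to a variational problem. This was solved for cliques by Lubetzky and Zhao \cite{LubZ}, and in general by Bhattacharya, Ganguly, Lubetzky, and Zhao \cite{BGLZ}. See \cite{HMS,CHMS} for much smaller $p$. For a connected graph $H$,
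\[
\rho_H(\delta)=\begin{cases}\min\{2\theta,\ \delta^{2/|V(H)|}\}&\text{if $H$ is regular,}\\ 2\theta&\text{otherwise,}\end{cases}
\]
where $\theta>0$ is the point at which the independence polynomial of the subgraph induced by the vertices of degree $\D$ equals $1+\delta$. The two terms are the costs of planting a hub and planting a clique, and a phase transition occurs where they cross.

Liu and Zhao \cite{LZ} began the study of the variational problem for hypergraphs. They found that one may need to plant \emph{mixed hubs}, which are boxes whose sides scale with different powers of $p$. Seeking a finitely parametrized answer, they singled out finitely many mixed hubs for each $H$ and conjectured that these suffice \cite[Conjecture~3.5]{LZ}. The rate would then be the value of a polynomial optimization problem in finitely many variables. They proved this for cliques and for one $3$-graph on six vertices. Cook, Dembo, and Pham \cite{CDP} widened the range of $p$ in the reduction to the variational problem. Cook and Nguyen \cite{CN} confirmed the conjecture for the Fano plane and for families of tight cycles and complete $r$-partite $r$-graphs. In each of these cases the rate is piecewise algebraic, and an optimal construction uses a bounded number of vertex classes.

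\subsection{Results}

The question behind the conjecture is whether the rate has any finite description. We show that in large uniformity it need not. Whenever we say that the rate exists, \eqref{eq:rate} holds for all $p=o(1)$ with $p>n^{-1/(6|E(H)|)}\log n$. The precise definitions are in Section~\ref{sec:var}.

\begin{theorem}\label{thm:main}
There is an $r_0$ such that for every $r\ge r_0$ there are a connected $r$-graph $H$ and a bounded open interval $J\subset(0,\infty)$ on which $\rho_H$ exists, is continuous and strictly increasing, and has the following properties.
\begin{enumerate}
\item[(a)] The function $\rho_H$ is non-differentiable at infinitely many points of $J$.
\item[(b)] The set of points of $J$ at which $\rho_H$ is not real analytic has positive Lebesgue measure.
\item[(c)] No algorithm decides, given rationals $\delta\in J$ and $c$, whether $\rho_H(\delta)=c$.
\item[(d)] For every $\delta\in J$ and every $k$, restricting the variational problem to weighted $r$-graphs with $k$ blocks increases its asymptotic value by a factor greater than $1$.
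\end{enumerate}
\end{theorem}

By (d), the conjecture of Liu and Zhao fails for this $H$ at every $\delta\in J$, and no larger finite family of boxes repairs it. By (a), $\rho_H$ is not the value of any optimization problem in finitely many real variables built from polynomials, exponentials and logarithms. Indeed, such a value is definable in an o-minimal structure \cite{Wil}, and so it is differentiable outside a finite set. In (c) the hypergraph is fixed, and only the two rationals vary.

One can also prescribe where the rate agrees with an algebraic formula. A set $C\subseteq[1,2]$ is \emph{effectively closed} if it is obtained from $[1,2]$ by deleting a computably enumerable family of open intervals with rational endpoints.

\begin{theorem}\label{thm:contact}
Let $C\subseteq[1,2]$ be effectively closed, with $1,2\in C$. For every $r$ that is sufficiently large in terms of $C$, there are a connected $r$-graph $H$, a positive integer $\theta_0$, and a nonconstant polynomial $P_0$ with nonnegative rational coefficients, such that for $1<z<2$ the rate exists at $P_0(z)$ and
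\[
\rho_H(P_0(z))\ge\theta_0z,\qquad\text{with equality if and only if }z\in C.
\]
\end{theorem}

Related phenomena are known in other settings. Hatami and Norin proved that linear inequalities between homomorphism densities are undecidable \cite{HN}, and like them we start from Hilbert's tenth problem. See also Li and Liu \cite{LL} on hypergraph Tur\'an problems, and \cite{BCW,PLC} on uncomputable phase diagrams of quantum spin systems. Such constructions can penalize unwanted configurations, using negative coefficients, forbidden subgraphs or energy terms. The upper tail problem has only one count, which increases with every edge, and all edges have the same price. This tends to produce simple optimizers. For example, a homomorphism density at given edge density is maximized by hypergraphs with nested neighborhoods \cite{BP}, and for graphs of vanishing density three classes are asymptotically enough \cite{Zeng}. Our main task is to produce negative terms under these restrictions.

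\subsection{Paper organization}
Section~\ref{sec:var} introduces the variational problem and states the universality theorem. Section~\ref{sec:examples} deduces Theorems~\ref{thm:main} and~\ref{thm:contact} from it. Section~\ref{sec:dense} turns an optimization problem over measures into a dense extremal problem with nonnegative coefficients. Section~\ref{sec:sparse} builds $H$ from that problem, solves the variational problem for $H$, and ends with some questions. Appendix~\ref{app} proves two analytic lemmas.

\section{The variational problem}\label{sec:var}

\subsection{Notation}
Integrals over $[n]$ are taken with respect to the uniform probability measure. For symmetric $W\colon[n]^r\to\mathbb R$, let $t(H,W)=\int\prod_{e\in E(H)}W(x_e)\dd x$. We write $a\ls b$ for $a=O(b)$, $a\ll b$ for $a=o(b)$, and $x_+=\max\{x,0\}$. The fractional part of $x$ is $\{x\}$, and $B_2(x)=(x-\frac12)^2-\frac1{12}$. We use Finner's inequality \cite{Fin} in the following form: if $F$ has maximum degree at most $\D$, then
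\begin{equation}\label{eq:finner}
\int\prod_{e\in E(F)}|U_e(x_e)|\dd x\le\prod_{e\in E(F)}\|U_e\|_{\D}.
\end{equation}

\subsection{The rate}
A \emph{weighted $r$-graph} is a symmetric $W\colon[n]^r\to[0,1]$ that vanishes when two coordinates agree. It has \emph{$k$ blocks} if $[n]$ has a partition into at most $k$ parts such that $W$ is invariant under all permutations preserving each part. Put
\[
I_p(W)=\sum_{i_1<\dots<i_r}I_p(W(i_1,\dots,i_r)),\qquad I_p(x)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p},
\]
and
\[
\phi(H,n,p,\delta)=\inf\bigl\{I_p(W):t(H,W)\ge(1+\delta)p^{|E(H)|}\bigr\}.
\]
Let $\phi_k$ be the same infimum over weighted $r$-graphs with $k$ blocks. We say that \emph{the rate exists} at $\delta$ if
\[
\rho_H(\delta)=\lim_{n\to\infty}\frac{r!\,\phi(H,n,p,\delta)}{n^rp^{\D}\log(1/p)}
\]
exists and is the same for all sequences $n^{-1/\D}\ll p\ll1$. (In \cite{LZ}, the symbol $\rho_H$ denotes the conjectured value.) The following result then gives \eqref{eq:rate}.

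\begin{theorem}[{\cite[Theorem 2.1]{LZ}}]
If $p=o(1)$ and $p>n^{-1/(6|E(H)|)}\log n$, then
\[
-\log\PP\bigl(X_H\ge(1+\delta)\EE X_H\bigr)=(1+o(1))\phi(H,n,p,\delta).
\]
\end{theorem}

\subsection{Universality}
Write $\sq x=x|x|$.

\begin{definition}
Let $\nu_1,\dots,\nu_m$ range over Borel probability measures on a compact interval. A \emph{spline functional} is a rational linear combination of integrals
\[
\int\sq P\dd\nu_1^{\otimes d_1}\cdots\dd\nu_m^{\otimes d_m},
\]
where $P$ is a polynomial with rational coefficients that, for each $s$, is symmetric in the $d_s$ variables integrated against $\nu_s$.
\end{definition}

We have $\sq P\sq Q=\sq{PQ}$, and for $C\ge\sup|P|$,
\begin{equation}\label{eq:identities}
4CP=\sq{C+P}-\sq{C-P},\quad 2P_+^2=P^2+\sq P,\quad 4C|P|^3=\sq{P(C+P)}-\sq{P(C-P)}.
\end{equation}
Thus the integrals of $P$, $P_+^2$ and $|P|^3$ are spline functionals. By symmetrizing, so is every rational polynomial in the moments of the measures. Spline functionals are weakly continuous, so they attain their maxima.

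\begin{theorem}[Universality]\label{thm:univ}
Let $\cJ_0,\dots,\cJ_b$ be spline functionals of measures on $[0,1]$, and let
\[
\psi(z)=\max_{\nu}\sum_{l=0}^bz^l\cJ_l(\nu).
\]
For every $r$ that is sufficiently large in terms of these functionals, there are a connected $r$-graph $H$, a positive integer $\theta_0$, and nonconstant polynomials $P_0,P_1$ with nonnegative rational coefficients, such that $\delta(z)=P_0(z)+P_1(z)\psi(z)$ is positive, continuous and strictly increasing on $[1,2]$, and
\[
\rho_H(\delta(z))=\theta_0z\qquad\text{for }1<z<2.
\]
Moreover, for every such $z$, every $k$, and $n^{-1/\D}\ll p\ll1$,
\[
\liminf_{n\to\infty}\frac{\phi_k(H,n,p,\delta(z))}{\phi(H,n,p,\delta(z))}>1.
\]
\end{theorem}

\subsection{Two analytic lemmas}
Let $\lambda$ be the uniform probability measure on $I=[\frac43,\frac53]$. The \emph{discrepancy} of a probability measure on $[1,2]$ is the supremum distance between its distribution function and that of $\lambda$.

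\begin{lemma}[Detecting uniformity]\label{lem:penalty}
For each $N\ge3$ there is a spline functional $\cD$ of measures $\mu_1,\dots,\mu_N$ on $[1,2]$ that vanishes when all $\mu_i$ equal $\lambda$ and satisfies
\[
\cD\gs h^7+\sum_{i=1}^N\sum_{a=1}^2\Bigl(\int x^a\dd(\mu_i-\lambda)\Bigr)^2,
\]
where $h$ is the largest discrepancy of the $\mu_i$. Each integral in $\cD$ involves at most three of the measures.
\end{lemma}

\begin{lemma}[Amplifying uniformity]\label{lem:smooth}
There is a multilinear polynomial $G$ in $n_0$ variables with nonnegative integer coefficients, where $n_0$ is an absolute constant, with the following property. If $X_1,\dots,X_{n_0}\in[1,2]$ are independent and their laws have discrepancy at most $h\le1$, then
\[
\sup_{w\in\mathbb R}\bigl|\EE B_2(\{w+G(X)\})\bigr|\ls h^7.
\]
If $h=0$, then $G(X)$ is uniformly distributed modulo $1$.
\end{lemma}

These lemmas work together as follows. We encode a real number by rounding it after adding noise, a device known in signal processing as dithering \cite{Sch}. If the noise is uniform modulo $1$, rounding lets us produce a negative square from positive terms. The noise must come from the structure being optimized, and the penalty that makes it uniform must itself be built by rounding. This is not circular: a discrepancy $h$ incurs a penalty $\gs h^7$, while with $\Lambda$ rounding levels it changes the rounding error by only $O(h^7/\Lambda^2)$.

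\section{Phase transitions and undecidability}\label{sec:examples}

In this section all measures are on $[0,1]$. Let $\cD$ be the functional of Lemma~\ref{lem:penalty} for three measures $\mu_1,\mu_2,\mu_3$, translated to $[0,1]$. Let $Z=9X-4$, where $X$ has law $\mu_1$. If $\cD=0$, then $Z$ is uniform on $[-1,2]$. For a signed measure $\eta$ of total variation at most $3$, put
\[
D_\eta(u)=\int\sq{u-x}\dd\eta(x),\qquad\|\eta\|^2=\EE D_\eta(Z)^2.
\]
The function $D_\eta^2$ is $O(1)$-Lipschitz on $[-4,5]$, so integration by parts gives $\frac13\int_{-1}^2D_\eta^2\le\|\eta\|^2+O(\cD^{1/7})$. Also $D_\eta'''=4\eta$ as distributions. Hence, for smooth $g$ supported in $(-1,2)$,
\begin{equation}\label{eq:test}
\Bigl|\int g\dd\eta\Bigr|\ls\|g'''\|_\infty\bigl(\|\eta\|^2+\cD^{1/7}\bigr)^{1/2}.
\end{equation}
In every use below, $D_\eta(Z)$ is a rational combination of terms $\int\sq{P(Z,x)}\dd\nu(x)$, with at most one term for each measure $\nu$, and possibly of $\sq{Z-1}$. Expanding the square shows that $\|\eta\|^2$ is then a spline functional. We write $\delta_x$ for a point mass, and we call a function $\psi$ as in Theorem~\ref{thm:univ} a \emph{value function}.

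\subsection{Prescribing a zero set}

\begin{prop}\label{prop:zero}
For every effectively closed $C\subseteq[1,2]$ there is a value function $\psi_C\le0$ whose zero set in $[1,2]$ is $C$.
\end{prop}

\begin{proof}
We may write the deleted intervals as $(n_1/n_3,n_2/n_3)$, with positive integers $n_1<n_2$ and $n_3$. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $Q(n_1,\dots,n_m)$ such that $Q=0$ is solvable in positive integers $n_4,\dots,n_m$ exactly for the listed triples $(n_1,n_2,n_3)$. For positive integers $n_i$, the polynomial
\[
Q_1(z,n)=(n_3z-n_1)(n_2-n_3z)-(n_1+n_2)^2Q(n)^2
\]
is positive if and only if $Q(n)=0$ and $n_1<n_3z<n_2$. Take $d>\deg Q_1$ and let
\[
P(z,x)=(x_1\cdots x_m)^dQ_1(z,1/x_1,\dots,1/x_m).
\]

Let $\cT\nu$ be the image of $\frac18(1+x)^2\dd\nu(x)$ under $x\mapsto x/(1+x)$. For a further measure $\nu_0$, let $c=\int x^2\dd\nu_0$. Then
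\[
D_{\cT\nu}(Z)=\frac18\int\sq{Z(1+x)-x}\dd\nu(x),\qquad D_{c\delta_1}(Z)=\int\sq{x(Z-1)}\dd\nu_0(x).
\]
Define $-\psi_C(z)$ as the minimum, over all the measures that appear, of
\begin{multline*}
\cD+\sum_{i=2}^m\|\nu_i-\nu_1\|^2+\|\nu_1-\cT\nu_2-c\delta_1\|^2+\int(1+y-z)^2\dd\nu_*(y)\\
+\int P(1+y,x)_+^2\dd\nu_*(y)\dd\nu_1(x_1)\cdots\dd\nu_m(x_m).
\end{multline*}
By \eqref{eq:test}, the first line vanishes exactly when $\cD=0$, $\nu_*=\delta_{z-1}$, and $\nu_1=\dots=\nu_m$ solves $\nu=\cT\nu+c\delta_1$. The operator $\cT$ has norm at most $\frac12$ in total variation, so the solution is $c\sum_{j\ge0}\cT^j\delta_1$. This is a probability measure for exactly one $c$, which lies in $[\frac12,1]$. It consists of one atom at each of $1,\frac12,\frac13,\dots$. For these measures, the second line vanishes if and only if $z\in C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contact}]
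Apply Theorem~\ref{thm:univ} to $\psi_C$. Since $1,2\in C$, the increasing functions $\delta(\cdot)$ and $P_0$ map $(1,2)$ onto the same interval. On that interval $\rho_H$ exists and is strictly increasing. Finally, $P_0(z)\ge\delta(z)$, with equality exactly when $z\in C$.
\end{proof}

\subsection{Infinitely many corners}

\begin{prop}\label{prop:corners}
There is a convex value function $\psi_*$ that vanishes on $[1,\frac32]$ and is non-differentiable at infinitely many points of $(\frac32,2)$.
\end{prop}

\begin{proof}
Now let $\cT\nu$ be the image of $\frac12\nu$ under $x\mapsto x/2$, and put
\[
\cN=\cD+\|\nu_1-\nu_2\|^2+\|\nu_1-\cT\nu_2-\tfrac12\delta_1\|^2+\Var\nu_*+\int\bigl((y-x)(2x-y)\bigr)_+^2\dd\nu_1(x)\dd\nu_*(y).
\]
Let $\Pi(w)$ be the minimum of $\cN$ when $\nu_*$ has mean $w$. Taking $\nu_1=\nu_2=\sum_{j\ge0}2^{-j-1}\delta_{2^{-j}}$ and $\nu_*=\delta_w$ shows that $\Pi(0)=0$ and $\Pi(2^{-j})=0$ for all $j\ge0$. We claim that for $w_j=\frac32\cdot2^{-j}$ and large $j$,
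\begin{equation}\label{eq:Pi}
\Pi(w_j)>2^{-70j}.
\end{equation}

Suppose that $\nu_*$ has mean $w_j$ and $\cN\le2^{-70j}$. Take a smooth $g$ with values in $[0,1]$, supported in $2^{-j}[0.9,1.1]$, with $g(2^{-j})=1$ and $\|g'''\|_\infty\ls8^j$. Put $a_i=\int g(2^{-i}x)\dd\nu_1$. By \eqref{eq:test}, we have $a_i\ge\frac12a_{i+1}-O(4^{-j})$ for $0\le i<j$, and $a_j\ge\frac12-O(4^{-j})$. So $\nu_1(2^{-j}[0.9,1.1])\ge a_0\ge2^{-j-2}$. Chebyshev's inequality gives $\nu_*(2^{-j}[1.4,1.6])\ge\frac12$. The last term of $\cN$ is therefore $\gs2^{-5j}$. This contradiction proves \eqref{eq:Pi}.

The function
\[
\psi_*(z)=\max_{0\le w\le1}\bigl((z-\tfrac32)w-w^{71}-\Pi(w)\bigr)
\]
is a convex value function. It is zero for $z\le\frac32$. For $z>\frac32$ it is positive, and every maximizer satisfies $0<w\le(z-\frac32)^{1/70}$. Suppose that $\psi_*$ is differentiable on some interval $(\frac32,\frac32+\eps)$. There its derivative is continuous and equals the maximizer, so $w_j$ is a maximizer for some $z$ whenever $j$ is large. Comparing the value at $w_j$ with the average of the values at $2^{-j}$ and $2^{1-j}$ gives $\Pi(w_j)\le2^{71(1-j)}$. This contradicts \eqref{eq:Pi}.
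\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_1$ be the Smith--Volterra--Cantor set built on $[1.1,1.2]$. It is effectively closed, perfect, nowhere dense, and of positive measure. Enumerate the Turing machines, and obtain $C_2$ from $[1.3,1.4]$ by deleting the interval $(1.3+\frac1{10(i+1)},\,1.3+\frac1{10i})$ whenever the $i$th machine halts on empty input. Let $z_i$ be the midpoint of that interval. Put $C=\{1\}\cup C_1\cup C_2\cup[\frac32,2]$.

The sum $\psi_C+\psi_*$ is a value function, since we may use separate measures for the two summands. Apply Theorem~\ref{thm:univ} to it, and let $J=(\delta(1),\delta(2))$. This gives the existence, continuity and monotonicity of $\rho_H$, and also (d).

On $(\frac32,2)$ we have $\delta=P_0+P_1\psi_*$, so the one-sided derivatives of $\delta(\cdot)$ differ at infinitely many points. By the chain rule applied to $\rho_H(\delta(z))=\theta_0z$, the function $\rho_H$ is not differentiable at their images. This proves (a).

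As in the proof of Theorem~\ref{thm:contact}, the function $\rho_H(P_0(z))-\theta_0z$ is defined on $(1,\frac32)$ and vanishes there exactly on $C$. Each point of $C_1$ is a limit of other zeros and also a limit of non-zeros. Hence $\rho_H$ is not analytic at any point of $P_0(C_1)$, which has positive measure. This proves (b). Finally, $\rho_H(P_0(z_i))=\theta_0z_i$ if and only if the $i$th machine does not halt, which proves (c).
\end{proof}

\section{A dense problem with nonnegative coefficients}\label{sec:dense}

We now fix $\cJ_0,\dots,\cJ_b$ and $\psi$ as in Theorem~\ref{thm:univ}. All estimates are uniform in $z\in[1,2]$.

\subsection{Systems of relations}
A \emph{signature} consists of finitely many \emph{sorts} and finitely many \emph{symbols}. Each symbol $R$ has a nonempty multiset of sorts as its \emph{arguments}. A \emph{system} $U$ assigns a probability space $\Omega_s$ to each sort $s$. To each symbol $R$ it assigns a bounded measurable function $U_R$ on the corresponding product of these spaces, symmetric in arguments of the same sort. We write $|U_R|=\int U_R$.

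A \emph{pattern} $F$ is a finite set of vertices, each having a sort, together with a finite multiset of edges. An edge consists of a symbol and a set of vertices whose sorts are the arguments of that symbol. The density $t(F,U)$ is the integral of the product of the functions attached to the edges. The empty pattern has density $1$, and a product of pattern densities is a pattern density.

A system has \emph{$k$ blocks} if some group acts on all the $\Omega_s$ by measure-preserving bijections, has at most $k$ orbits on each, and leaves every $U_R$ invariant.

\subsection{Negative terms from rounding}

\begin{prop}\label{prop:sim}
There are a signature, numbers $\eta_k\in(0,1]$, and a functional
\[
\cE_z(V)=\sum_ic_iz^{l_i}t(F_i,V)+Q\bigl(z,(|V_R|)_R\bigr),
\]
with finitely many $c_i\in\QQ_{>0}$ and $l_i\in\ZZ_{\ge0}$ and with $Q$ a rational polynomial, such that the following holds for $z\in[1,2]$. The maximum of $\cE_z$ over $[1,2]$-valued systems is $\psi(z)$, and $\cE_z\le\psi(z)-\eta_k$ on those with $k$ blocks.
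\end{prop}

\begin{proof}
The polynomial $\frac12(1+T_5(2x-3))$, where $T_5$ is the Chebyshev polynomial, maps both $[1,2]$ and $I$ onto $[0,1]$. Substituting it for every variable, we may regard the $\cJ_l$ as spline functionals of measures $\nu_1,\dots,\nu_m$ on $[1,2]$, with $\psi(z)$ attained by measures supported in $I$.

\smallskip\noindent\emph{Setup.}
Use the sorts $1,\dots,m$ and $n_0+3$ \emph{auxiliary} sorts. Let $\Lambda$ be a large integer. Implicit constants will not depend on $\Lambda$. For each sort $s$, introduce relations $V_{s,j}(x,\omega)$ for $1\le j\le\Lambda$. Here $x$ has sort $s$, and $\omega_1,\dots,\omega_{n_0}$ have distinct auxiliary sorts other than $s$. For $x\in\Omega_s$ put
\[
f(x)=\frac1\Lambda\sum_j\int V_{s,j}(x,\omega)\dd\omega\in[1,2],
\]
and let $\nu_s$ be the law of $f$ on $\Omega_s$. Let $\cD$ be the functional of Lemma~\ref{lem:penalty}, applied to the laws of the auxiliary sorts. We abbreviate $G(f(\omega_1),\dots,f(\omega_{n_0}))$ to $G$, and write $\EE$ for integration over $\omega$.

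A \emph{model system} is obtained by choosing laws $\nu_s$ on $I$, with $\nu_s=\lambda$ for auxiliary $s$, and setting $\Omega_s=(I,\nu_s)$ and
\[
V_{s,j}(x,\omega)=1+\mathbf 1\bigl[j\le\Lambda(x-1)+\tfrac12-\EE G(\omega)+G(\omega)\bigr].
\]
Its other relations are specified in Step~2. Here $G(\omega)$ is bounded and uniform modulo $1$, so $\EE\lfloor w+G(\omega)\rfloor=w+\EE G(\omega)-\frac12$ for all $w$. For large $\Lambda$ this gives $f(x)=x$. Thus the notation is consistent, and $\cD=0$ on model systems.

Call a functional \emph{admissible} if it is a nonnegative rational combination of pattern densities plus a rational polynomial in the $|V_R|$. Say that a function $\cK$ of the laws is \emph{simulated} if there is an admissible $\cE$ with
\[
\cE\le\cK+O(\cD/\Lambda)\ \text{ on all $[1,2]$-valued systems},\qquad\cE=\cK\ \text{ on model systems}.
\]
Both $\cE$ and $\cK$ may depend on $\Lambda$. Sums and fixed positive rational multiples of simulated functions are simulated.

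A \emph{moment polynomial} is a rational polynomial in the moments $\int x^a\dd\nu_s$, where such a moment is given degree $a$. Every monomial in the moments is admissible, and so is every rational polynomial in the first moments. Since $G$ is multilinear, $\EE G$ is a polynomial in the first moments of the auxiliary laws, and $\EE G^2$ is a polynomial in their first two moments. Linearizing at $\lambda$ and using Lemma~\ref{lem:penalty}, we obtain
\begin{equation}\label{eq:lin}
\EE G=g_1+O(\cD),\qquad\EE G^2=g_2+O(\cD),\qquad\Var G=g_3+O(\cD),
\end{equation}
where $g_1,g_2,g_3$ are moment polynomials of degrees at most $1,2,2$ that do not depend on $\Lambda$.

Finally, $S(t)=\frac12(B_2(t)-B_2(\{t\}))$ is the piecewise linear interpolation of $\binom t2$ at the integers. Hence
\begin{equation}\label{eq:S}
\sum_{j=1}^\Lambda(t-j)_+\le S(t),\qquad\text{with equality if }0\le t\le\Lambda.
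\end{equation}
By Lemmas~\ref{lem:penalty} and~\ref{lem:smooth}, uniformly in $w\in\mathbb R$,
\begin{equation}\label{eq:ES}
\EE S(w+G)=\tfrac12\bigl(w+\EE G-\tfrac12\bigr)^2+\tfrac12\Var G-\tfrac1{24}+O(\cD).
\end{equation}

\smallskip\noindent\emph{Step 1: every moment polynomial of bounded degree with bounded coefficients is simulated.}
For $x\in\Omega_s$ define
\[
c(x)=\frac1{\Lambda^2}\sum_j\EE\bigl[V_{s,j}(x,\omega)(\Lambda-j+G)\bigr].
\]
All coefficients in this expression are nonnegative. Put $g=f(x)-1$ and $w=\Lambda g+\frac12-\EE G$. Since $\sum_j\EE(V_{s,j}-1)=\Lambda g$, we have
\[
\Lambda^2c(x)=\binom\Lambda2+\Lambda\EE G+(\Lambda-w)\Lambda g+\EE\sum_j(V_{s,j}-1)(w+G-j).
\]
By \eqref{eq:S}, the last term is at most $\EE S(w+G)$, with equality on model systems. So \eqref{eq:ES} gives
\begin{equation}\label{eq:c}
2c+2\le4f-f^2+\frac{(2\EE G-1)f}\Lambda+\frac{\Var G-\frac1{12}}{\Lambda^2}+O\Bigl(\frac{\cD}{\Lambda^2}\Bigr),
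\end{equation}
again with equality on model systems.

Fix $d$, and write $\cO$ for any moment polynomial of degree at most $d$ with coefficients $O(1/\Lambda)$. We claim that for each monomial $M$ of degree at most $d$, some $-M+\cO$ is simulated. If $M$ contains only first moments, then $-M$ is admissible. Otherwise write $M=M'\int_{\Omega_s}f^a$ with $a\ge2$. By \eqref{eq:c} and \eqref{eq:lin}, the admissible functional $M'\int_{\Omega_s}f^{a-2}(2c+2)$ simulates
\[
-M+4M'\int_{\Omega_s}f^{a-1}+\cO.
\]
The claim follows by induction on the degree of $M$.

Let $\Sigma$ be the sum of all monomials of degree at most $d$. Then some $-\Sigma+\cO$ is simulated. Suppose $\cK$ has degree at most $d$ and coefficients bounded in absolute value by an integer $C$. For large $\Lambda$, the difference $\cK-(C+1)(-\Sigma+\cO)$ has nonnegative coefficients, so it is admissible. Hence $\cK$ is simulated.

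\smallskip\noindent\emph{Step 2: truncated squares.}
Let $P$ be as in the definition of a spline functional, involving at most three auxiliary sorts. We show that $-\int P_+^2$ is simulated after adding some symbols. Separate the positive and negative coefficients to write $P=\Phi-\Phi'$. Both parts have the symmetries of $P$. After scaling, we may assume that $0\le\Phi,\Phi'\le\frac12$ when all variables lie in $[1,2]$.

Introduce relations $V_j(\mathbf x,\omega)$ and $V_j'(\mathbf x,\omega)$ for $1\le j\le\Lambda$. Here $\mathbf x$ has one coordinate for each variable of $P$, and $\omega$ uses $n_0$ distinct auxiliary sorts that do not occur in $\mathbf x$. Evaluate $P,\Phi,\Phi'$ at the values of $f$ on $\mathbf x$. Put $t=\Lambda\Phi+G$ and $t'=\Lambda\Phi'+G$, which lie in $[0,\Lambda]$ for large $\Lambda$. With $U_j=V_j-1$ and $U_j'=V_j'-1$, let
\[
Y=\sum_j\bigl(U_j(t-j)+U_j'(t'-j)-\Lambda U_j(1-U_j')\bigr).
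\]
Then $Y+\Lambda(t+t')$ equals $\sum_j(V_jt+V_j't'+\Lambda V_jV_j')$ plus an affine function of the $V_j,V_j'$ with constant coefficients. Its integral is therefore admissible.

Let $(\Phi_1,\Phi_2)=(\Phi,\Phi')$ where $P\le0$, and let $\Phi_1=\Phi_2=\frac12(\Phi+\Phi')$ where $P>0$. Then
\[
\Phi_1+\Phi_2=\Phi+\Phi',\qquad\Phi_1^2+\Phi_2^2=\Phi^2+\Phi'^2-\tfrac12P_+^2.
\]
Put $t_i=\Lambda\Phi_i+G$. Checking the four corners $(U_j,U_j')\in\{0,1\}^2$ shows that the $j$th summand of $Y$ is at most
\[
\max\{0,\ t'-j,\ t+t'-2j\}=(t_1-j)_++(t_2-j)_+.
\]
Equality holds for $U_j=\mathbf1[j\le t_1]$ and $U_j'=\mathbf1[j\le t_2]$. These functions have the required symmetry, and we use them in model systems. By \eqref{eq:S} and \eqref{eq:ES},
\[
\frac{\EE Y}{\Lambda^2}\le-\frac{P_+^2}4+\frac{\Phi^2+\Phi'^2}2+\frac{(\Phi+\Phi')(\EE G-\frac12)}\Lambda+\frac{\EE B_2(G)}{\Lambda^2}+O\Bigl(\frac{\cD}{\Lambda^2}\Bigr),
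\]
with equality on model systems. By \eqref{eq:lin}, the functional $\Lambda^{-2}\int(Y+\Lambda(t+t'))$ thus simulates $-\frac14\int P_+^2+\cK$, for a moment polynomial $\cK$ of bounded degree with bounded coefficients. Step~1 simulates $-\cK$, and this completes Step~2.

\smallskip\noindent\emph{Conclusion.}
We have $\pm\sq P=P^2-2(\mp P)_+^2$. So each $\cJ_l-\cD$ is a moment polynomial minus a positive combination of integrals as in Step~2. It is therefore simulated by some $\cE^{(l)}$. Fix $\Lambda$ so large that $\cE^{(l)}\le\cJ_l-\frac12\cD$ for every $l$, and put $\cE_z=\sum_lz^l\cE^{(l)}$. Then $\cE_z\le\psi(z)-\frac12\cD$, and a model system attains $\psi(z)$. In a system with $k$ blocks, $f$ takes at most $k$ values on each sort. Each law then has an atom of mass at least $1/k$, and hence discrepancy at least $1/(2k)$. So $\cD\gs k^{-7}$.
\end{proof}

\subsection{Fixing the edge densities}
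Next we remove the polynomial $Q$ and arrange that every relation has density $\frac13$ at an optimum. For a system $U$, write $y=(|U_R|)_R$, and let $y^*=(\frac13,\dots,\frac13)$. We use multi-index notation for monomials.

\begin{prop}\label{prop:fix}
There are a signature, a polynomial $N$ with nonnegative rational coefficients, and a finite sum
\[
T_z(U)=\sum_ic_iz^{l_i}y^{n_i}t(F_i,U),
\]
with $c_i\in\QQ_{>0}$, $l_i\in\ZZ_{\ge0}$ and integer vectors $n_i$, such that for $z\in[1,2]$ the number $\tilde\psi(z)=N(z)+\psi(z)$ is at least $1$ and the following hold.
\begin{enumerate}
\item[(i)] Some $[0,1]$-valued system with $y=y^*$ has $T_z=\tilde\psi(z)$.
\item[(ii)] Every $[0,1]$-valued system with $y$ in a fixed neighborhood of $y^*$ has
\[
T_z\le\tilde\psi(z)-\eta+O(\|y-y^*\|^2).
\]
Here $\eta=0$ in general, and we may take $\eta=\eta_k$ if the system has $k$ blocks. The implicit constant does not depend on $k$.
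\end{enumerate}
\end{prop}

\begin{proof}
Add two new sorts, with variables $\sigma,\sigma'$, and two unary relations $b(\sigma),b'(\sigma')$, with densities $\beta,\beta'$. Give each old symbol $R$ the two extra arguments $\sigma,\sigma'$. For old symbols define
\[
S_R(\mathbf x)=\int U_Rb\dd\sigma\dd\sigma',\qquad s_R=\int U_Rb,\qquad s_R'=\int U_Rb',
\]
\[
\gamma_R=y_R+\beta\beta'-s_R-s_R'=\int U_R(1-b)(1-b')+\int(1-U_R)bb'\ge0,
\]
\[
V_R=1+\frac{S_R-\beta\beta'}{\beta(1-\beta')}=\frac{S_R}{\beta(1-\beta')}+\frac{1-2\beta'}{1-\beta'}.
\]
We have $S_R\le\beta$ and $\int(\beta\beta'-S_R)_+\le\gamma_R$. So for $y$ near $y^*$ we have $0\le V_R\le2$ and $\int(1-V_R)_+\ls\gamma_R$. The functional $\cE_z$ is $L^1$-Lipschitz on $[0,2]$-valued systems. Applying Proposition~\ref{prop:sim} to the functions $\max\{V_R,1\}$, which inherit any block structure, gives
\[
\cE_z(V)\le\psi(z)-\eta+O\Bigl(\sum_R\gamma_R\Bigr).
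\]
Take $d\ge\max\{1,\deg Q\}$, then a large integer $C$, then a large integer $C'$, and put
\[
T^0_z=\cE_z(V)+C(1+z)^d\Bigl[\Bigl(1+\sum_R(s_R+s_R')\Bigr)^d-\Bigl(1+\sum_R(y_R+\beta\beta')\Bigr)^d\Bigr]+C'(1+z)^d.
\]
The square bracket is at most $-\sum_R\gamma_R$. Hence $T_z^0\le\tilde\psi(z)-\eta$, where $N=C'(1+z)^d$. Also $\tilde\psi\ge1$ for large $C'$.

To attain $\tilde\psi(z)$, start from an optimal $V$ in Proposition~\ref{prop:sim}, and let $b,b'$ be indicators of sets of measure $\frac13$. Let $U_R$ equal $1$, $V_R-1$, $2-V_R$, $0$ where $(b,b')$ equals $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$, respectively. Then $y_R=\frac19+\frac29=\frac13$ and $\gamma_R=0$, and the formula above returns the original $V_R$.

Now expand $T_z^0$ as a sum of terms $a(y)z^lt(F,U)$, where each $a$ is a rational function over $\QQ$. We can arrange that $a(y^*)>0$ in every term. For the terms from $t(F_i,V)$, this holds because both coefficients in the second formula for $V_R$ are positive at $y^*$. The remaining terms are monomials in $z,s_R,s_R'$. The choice of $C$ makes the coefficient positive when some $s_R$ or $s_R'$ occurs, and the choice of $C'$ does so otherwise.

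Every rational vector is a rational convex combination of integer vectors. So for each $a$ there are finitely many $c_n\in\QQ_{>0}$ with $\sum_nc_n=a(y^*)$ and $\sum_nc_nn=\frac13\nabla a(y^*)$. Then $\sum_nc_n(3y)^n=a(y)+O(\|y-y^*\|^2)$. Making these replacements in $T_z^0$ gives $T_z$.
\end{proof}

By (i) and (ii), $\tilde\psi(z)$ is the maximum of $T_z$ over $[0,1]$-valued systems with $y=y^*$. Hence $\tilde\psi$ is nondecreasing. It is also continuous, since $\psi$ is a maximum of uniformly Lipschitz functions.

\section{Solution to the variational problem for a special hypergraph}\label{sec:sparse}

\subsection{Preliminaries}
Put $q=p^\D$. Following \cite{LZ}, a \emph{labeling} of an $r$-graph $H$ with maximum degree $\D$ is a function $f\colon V(H)\to[0,1]$ that vanishes on vertices of degree less than $\D$ and sums to $0$ or $1$ on every edge. Its \emph{support} is the spanning subgraph formed by the edges with sum $1$. For symmetric $U\ge0$ let
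\[
Z_H(U)=\frac{t(H,p+U)}{p^{|E(H)|}}=\sum_{F\subseteq H}\frac{t(F,U)}{p^{|E(F)|}},
\]
where the sum is over spanning subgraphs.

\begin{lemma}[Linear cost]\label{lem:linear}
Let $\D\ge3$ and $p\to0$, and fix $0<\theta'<\theta$. Suppose that $r!\,I_p(W)\le\theta'n^rq\log(1/p)$. Let $U=W-p$ where $W-p\ge1/\log(1/p)$, and let $U=0$ elsewhere. Then $\int U\le\theta q$ for small $p$, and $t(H,W)\le(Z_H(U)+o(1))p^{|E(H)|}$.
\end{lemma}

\begin{proof}
For $x\ge1/\log(1/p)$ we have $I_p(p+x)\ge x\log(x/p)-x\ge(1-o(1))x\log(1/p)$. This gives the first claim. Let $U'=(W-p)_+-U$. By \cite[Corollary~3.5]{LubZ}, we have $I_p(p+x)\gs x^2\log(1/p)$ for $0\le x\le1-p$ and small $p$. So $\int U'^2=O(q)$, and hence $\int U'^\D=o(q)$. Thus $\|U\|_\D=O(p)$ and $\|U'\|_\D=o(p)$. Now expand $t(H,p+U+U')$ and apply \eqref{eq:finner} to each term containing $U'$.
\end{proof}

For such a $U$, let $d(x)=\int U(x,x_2,\dots,x_r)\dd x_2\cdots\dd x_r$. Define the \emph{scale} $\sigma(x)\in[0,1]$ by $\max\{d(x),q\}=q^{1-\sigma(x)}$. The next lemma says that only labelings contribute. Its proof derives independence from near-equality in Shearer's inequality, as in the work of Ellis, Friedgut, Kindler, and Yehudayoff \cite{EFKY}.

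\begin{lemma}[Negligible terms]\label{lem:local}
Suppose that $H$ has maximum degree $\D$ and that no two of its vertices lie in $\D$ common edges. Let $U$ be as in Lemma~\ref{lem:linear}, and fix $F\subseteq H$ and $\eps>0$. Call $x\colon V(H)\to[n]$ \emph{bad} if there is no labeling $f$ with support $F$ such that $|\sigma(x_v)-f(v)|<\eps$ for all $v$. Then the bad maps contribute $o(p^{|E(F)|})$ to $t(F,U)$.
\end{lemma}

\begin{proof}
Suppose not, and write $V=V(H)$. Divide $[0,1]^V$ into cubes of side $1/\lceil\log(1/q)\rceil$. Along a subsequence, the bad maps whose scales lie in a single cube contribute at least $q^{|E(F)|/\D+o(1)}$, and these cubes converge to a point $f$ that is not a labeling with support $F$. Let $X$ be uniformly random among those of these maps for which the integrand is nonzero. Passing to a further subsequence, define
\[
g(S)=\lim\frac{|S|\log n-\operatorname{Ent}(X_S)}{\log(1/q)}\qquad(S\subseteq V),
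\]
where $\operatorname{Ent}$ is Shannon entropy. The function $g$ is increasing and supermodular, with $g(\emptyset)=0$ and $g(V)\le|E(F)|/\D$. Markov's inequality for $d$ gives $g(v)\ge f(v)$. Since the nonzero values of $U$ are at least $1/\log(1/p)$, we also have
\begin{equation}\label{eq:g}
g(e)\ge1,\qquad g(e)-g(v)\ge1-f(v)\qquad\text{for }v\in e\in E(F).
\end{equation}

Let $\mathcal C$ consist of the edges of $F$ together with $\D-\deg_F(v)$ copies of $\{v\}$ for each $v$. It covers each vertex exactly $\D$ times. Fix $v$. By hypothesis, the members containing $v$ have intersection $\{v\}$, and the other members have union $V\setminus\{v\}$. Replacing two members by their union and intersection preserves the covering multiplicities and does not decrease the sum of $g$. Doing this repeatedly within each of the two groups, we produce the members $\{v\}$ and $V\setminus\{v\}$. The remaining members cover each vertex $\D-1$ times, so Shearer's inequality bounds their sum by $(\D-1)g(V)$. Therefore
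\[
|E(F)|\le\sum_{S\in\mathcal C}g(S)\le g(v)+g(V\setminus\{v\})+(\D-1)g(V)\le\D g(V)\le|E(F)|.
\]
Equality holds throughout. So $g(e)=1$ on $E(F)$, and $g(v)=0$ when $\deg_F(v)<\D$. Also $g(V)-g(V\setminus\{v\})=g(v)$ for every $v$, which by supermodularity makes $g$ additive. Now \eqref{eq:g} and $g(v)\ge f(v)$ give $f(v)=g(v)$ for all $v$. Hence $f$ is a labeling with support $F$, a contradiction.
\end{proof}

\subsection{The construction}
We use two devices from the example in \cite[Section~3]{LZ}: edges are filled out with dummy vertices, and a rigid system of edges forces the scale of each vertex. Here the scales will distinguish the sorts.

\smallskip\noindent\emph{Weights and types.}
Start from Proposition~\ref{prop:fix}, and number its symbols $1,\dots,j_0$. Give its sorts distinct integer weights $\ell_s\ge2$. Let $w_j$ be the total weight of the arguments of the $j$th symbol. Choose an integer $X$ larger than all $\ell_s$ and $w_j$, and put $L=(2j_0+2)X$. Give the $j$th symbol two more arguments, of new sorts with weights $jX$ and $L-jX-w_j$. In each pattern, add two new vertices to each edge accordingly. Proposition~\ref{prop:fix} remains true, because the new arguments can be integrated out. Add one more sort $o$, of weight $1$. All weights are now distinct and less than $L$.

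A \emph{type} is one of the following multisets of sorts, each of total weight $L$.
\begin{itemize}
\item For each symbol $R$, the type $R$ is the multiset of its arguments. Let $|R|$ be its size.
\item For each sort $s$, including $o$, the \emph{frame type} $s$ consists of $s$ and $L-\ell_s$ copies of $o$.
\end{itemize}
These multisets are distinct. Fix any $r>2L$. For a type $\tau$, let $\kappa_\tau$ be the number of sequences of length $r$ made of the elements of $\tau$ and $r-|\tau|$ blanks. Let $\D_0$ be two more than the largest degree in the patterns $F_i$, and put $\D=2(\D_0+(L+1)^2+1)$.

\smallskip\noindent\emph{Completing a seed.}
A \emph{seed} is a multi-hypergraph whose vertices have sorts and whose edges have types, with a distinguished perfect matching. We require that its maximum degree is at most $\D_0$, that some vertex is not of sort $o$, and that the number $n_o$ of $o$-vertices is at least $L\D$ times the number of other vertices. We \emph{complete} it by adding edges of frame types in three stages.
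\begin{enumerate}
\item Order the $o$-vertices. For every window of $L+1$ consecutive ones, add all its $L$-subsets.
\item Raise the degree of every other vertex to $\D$ by adding edges of its frame type, using pairwise disjoint sets of $o$-vertices.
\item Each $o$-vertex now lacks between $\D/2$ and $\D$ edges. The total shortfall is $LE$ for an integer $E$, since $L$ divides both $\sum_v\ell_v$ and $\sum_v\ell_v\deg(v)$, where $\ell_v$ is the weight of the sort of $v$. List the $o$-vertices, repeating each one consecutively according to its shortfall. Add one edge for each residue class of positions modulo $E$.
\end{enumerate}
Since $E\ge n_o\D/(2L)\ge\D$, each edge in stage (3) has $L$ distinct vertices. We call these $E$ edges \emph{spare}. The completed seed is connected and $\D$-regular, and it has $\D$ times as many edges as its matching. For any two of its vertices, some edge from stage (1) or (2) contains exactly one of them.

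\smallskip\noindent\emph{The hypergraph $B$.}
For a small rational $\zeta>0$, choose positive integers $\alpha_\tau$ such that the numbers $\alpha_\tau/\kappa_\tau$ are proportional to
\[
1\ \text{ for }\tau=o,\qquad\zeta\ \text{ for the other frame types},\qquad\tfrac13\zeta^{|R|}\ \text{ for }\tau=R.
\]
Take a matching with $\alpha_\tau$ edges of each type $\tau$, and let $A=\sum_\tau\alpha_\tau$. Choose $\zeta$ so small that the $o$-vertices outnumber the others by a factor greater than $L\D$.

For each symbol $R$, reserve $|R|$ matching edges whose frame types are the arguments of $R$. After multiplying $\alpha$ by a large integer, we can make these choices disjoint. The edges reserved for $R$ contain exactly $(|R|-1)L$ vertices of sort $o$. Partition these vertices into $|R|-1$ new edges of type $o$, called \emph{switching edges}. Let $B$ be the completion of this seed.

For a vector $m=(m_\tau)$ of positive numbers, define
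\[
\Theta(m)=\sum_\tau\kappa_\tau m_\tau,\qquad\bar y_R(m)=\frac{m_Rm_o^{|R|-1}}{\prod_{s\in R}m_s},
\]
where the product is taken with multiplicity. Subject to $\Theta(m)\le\theta$, the monomial $m^\alpha$ is largest at $m^*_\tau=\theta\alpha_\tau/(A\kappa_\tau)$. We have
\[
\bar y(m^*)=y^*,\qquad u:=(m^*)^\alpha=u_1\theta^A\quad\text{with }u_1\in\QQ_{>0}.
\]

\smallskip\noindent\emph{The hypergraph $H_0$.}
Let $\theta_0$ be a large integer, depending only on $B$ and $r$, to be fixed in Lemma~\ref{lem:B}. Expand and clear denominators to obtain the formal identity
\begin{equation}\label{eq:expand}
D\sum_ic_i\Bigl(\frac{\Theta(m)}{\theta_0}\Bigr)^{l_i}\bar y(m)^{n_i}\,t(F_i,\cdot)=\sum_{j=1}^Mm^{a_j}\,t(F_j',\cdot).
\end{equation}
Here $D$ is a positive integer, the $a_j$ are integer vectors, each $F_j'$ is one of the $F_i$, and terms may repeat. Let $K_0$ be a large integer. For each $j$, take a matching whose numbers of edges of the various types are given by $K_0\alpha+a_j$. Add a copy of $F_j'$, placing its vertices in distinct matching edges of frame types. For large $K_0$ this is a seed, and its completion $B_j$ has at least $M$ spare edges.

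Form $H_0$ from the disjoint union of $B_1,\dots,B_M$ as follows. For every $i<j$, take an unused spare edge of $B_i$ and one of $B_j$, and replace them by their union.

\smallskip\noindent\emph{The hypergraph $H$.}
Fill out every edge of $B$ and $H_0$ to size $r$ with new \emph{dummy} vertices of degree one. This makes them simple $r$-graphs. Take the disjoint union of $H_0$ and $K$ copies of $B$, where the integer $K\ge1$ is chosen last. Join consecutive components by \emph{linking edges}, each made of one dummy vertex from each of the two components and $r-2$ new vertices. The result is $H$. It is connected, has maximum degree $\D$, and satisfies the hypothesis of Lemma~\ref{lem:local}, as do $B$ and $H_0$.

The \emph{standard labeling} of $B$ or $B_j$ gives a vertex of sort $s$ the label $\ell_s/L$, and gives dummy vertices the label $0$.

\begin{lemma}\label{lem:rigid}
A labeling of $B$ that never takes the value $1$ is zero or standard, and a labeling with support $B$ is standard. A labeling of $H_0$ that never takes the value $1$ is either zero, or standard on one $B_j$ and zero elsewhere.
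\end{lemma}

\begin{proof}
Consider $B$ or one $B_j$, and suppose that no label is $1$. If a window contains a vertex with positive label, then one of its edges has sum $1$, and so contains two such vertices. Each edge of the window omits only one vertex, so all these edges have sum $1$. This forces all labels in the window to be $1/L$. The conclusion spreads to every window, and the edges from stage (2) then force the standard labeling. The same holds if we know that every edge has sum $1$.

If instead all $o$-vertices have label $0$, the edges from stage (2) force the other labels into $\{0,1\}$, so they are $0$. Finally, a labeling cannot be standard on both $B_i$ and $B_j$ with $i\ne j$, since their common edge would have sum $2$.
\end{proof}

\subsection{Lower bound for the variational problem}
Fix $\theta$, and let $U$ be as in Lemma~\ref{lem:linear}. Let $\Omega_s$, $\Omega_0$ and $\Omega_\star$ be the sets of points of $[n]$ whose scale differs by less than $1/(2L)$ from $\ell_s/L$, $0$ and $1$, respectively. These sets are disjoint. For a type $\tau$ and $x\in\prod_{s\in\tau}\Omega_s$, put
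\[
U_\tau(x)=\int_{\Omega_0^{r-|\tau|}}U(x,w)\dd w\in[0,1].
\]
Define
\[
m_\tau=\frac1q\int_{\prod_{s\in\tau}\Omega_s}U_\tau,\qquad m_\star=\frac1q\int_{\Omega_\star\times[n]^{r-1}}U.
\]
Then $\Theta(m)+m_\star\le\theta$. A \emph{random edge of type $\tau$} is one drawn with density $U_\tau/(qm_\tau)$.

Map the matching edges of $B$ to independent random edges of their types. Let $1-\eps$ be the expected product of the functions $U_\tau$ over the other edges of $B$. If some $m_\tau$ is zero, put $\eps=1$. The maps that send each vertex of sort $s$ into $\Omega_s$, and each dummy vertex into $\Omega_0$, contribute exactly $m^\alpha(1-\eps)$ to $t(B,U)/p^{|E(B)|}$. We measure the distance from the intended structure by
\[
\xi=\eps+\frac{m_\star}\theta+\frac{\|m-m^*\|^2}{\theta^2},
\]
which is bounded in terms of $B$ and $r$.

\begin{lemma}[Analysis of $B$]\label{lem:B}
There are $c>0$ and a positive integer $\theta_0$, depending only on $B$ and $r$, such that for every fixed $\theta\ge\theta_0$,
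\[
Z_B(U)\le(1+u)\exp(-c\xi)+o(1).
\]
\end{lemma}

\begin{proof}
Suppose that a labeling with support $F$ has $f(v)=1$. Then $\deg_F(v)=\D$. By \eqref{eq:finner}, the maps with $x_v\in\Omega_\star$ contribute at most
\begin{equation}\label{eq:hub}
m_\star\theta^{|E(F)|/\D-1}
\end{equation}
to $t(F,U)/p^{|E(F)|}$. By Lemma~\ref{lem:rigid}, such an $F$ has at most $\D A-1$ edges. So for $\theta\ge1$, Lemmas~\ref{lem:local} and~\ref{lem:rigid} give
\[
Z_B(U)\le1+m^\alpha(1-\eps)+C_B\,\xi\,\theta^{A-1/\D}+o(1).
\]
The ratios $x_\tau=m_\tau/m_\tau^*$ lie in $[0,A]$, where $\log x\le x-1-c_1(x-1)^2$ for some $c_1>0$. They satisfy $\sum_\tau\alpha_\tau(x_\tau-1)\le-Am_\star/\theta$. Hence, for suitable $c_2,c>0$,
\[
m^\alpha(1-\eps)\le u\exp(-c_2\xi)\le u(1-3c\xi).
\]
Choose $\theta_0$ so that $u\ge1$ and $C_B\theta^{A-1/\D}\le cu$ for all $\theta\ge\theta_0$. Then
\[
Z_B(U)\le1+u(1-2c\xi)+o(1)\le(1+u)(1-c\xi)+o(1).\qedhere
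\]
\end{proof}

From now on, $\theta=\theta_0z$ with $z\in[1,2]$. Put $\eta=\eta_k$ when we consider only those $W$ with $k$ blocks, and $\eta=0$ otherwise.

\begin{lemma}[Analysis of $H_0$]\label{lem:H0}
There is a constant $C$, independent of $z$, $k$ and $K$, such that
\[
Z_{H_0}(U)\le\bigl(1+Du^{K_0}(\tilde\psi(z)-\eta)\bigr)\exp(C\xi)+o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:finner} the left side is bounded, and $\tilde\psi-\eta\ge0$. So we may assume that $\xi$ is smaller than a fixed constant. Then all $m_\tau$ are positive, and $\bar y(m)=y^*+O(\sqrt\xi)$.

For $s\ne o$, give $\Omega_s$ the law of the vertex of sort $s$ in a random edge of frame type $s$. With these measures, the functions $U_R$ form a $[0,1]$-valued system $\bU$. It has $k$ blocks if $W$ does.

Consider the contribution of the labeling that is standard on $B_j$. In its support, each vertex of another $B_i$ has degree at most one, and so behaves as a dummy vertex. Bound by $1$ the factors from all edges added in the completion. The vertices of $F_j'$ lie in distinct matching edges, so what remains is $m^{K_0\alpha+a_j}t(F_j',\bU)$. Lemmas~\ref{lem:local} and~\ref{lem:rigid}, together with \eqref{eq:hub}, give
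\begin{equation}\label{eq:H0}
Z_{H_0}(U)\le1+\sum_jm^{K_0\alpha+a_j}t(F_j',\bU)+O(\xi)+o(1).
\end{equation}

We next bound the density $|U_R|$ in the system $\bU$. Take independent random edges for the matching edges of $B$ reserved for $R$. Let $x$ be the tuple of their vertices that are not of sort $o$. Let $Y$ be the product of $U_o$ over the corresponding switching edges. Then $0\le Y\le1$ and $\EE Y\ge1-\eps$. The joint density of the random edges is at most $\prod_{s\in R}(qm_s)^{-1}$. Therefore
\[
|U_R|=\EE U_R(x)\le\EE[U_R(x)Y]+\eps\le\frac{(qm_R)(qm_o)^{|R|-1}}{\prod_{s\in R}qm_s}+\eps=\bar y_R(m)+\eps.
\]

If $|U_R|<\bar y_R(m)$, increase $U_R$ to density $\bar y_R(m)$ by taking a convex combination with the constant $1$. This decreases no pattern density and preserves blocks. The resulting system $\bU'$ has $y=\bar y(m)+O(\xi)$, so $\|y-y^*\|^2=O(\xi)$. We also have $m^\alpha\le u$ and $\Theta(m)/\theta_0\le z$. By \eqref{eq:expand} and Proposition~\ref{prop:fix}(ii), the sum in \eqref{eq:H0} is at most
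\[
Du^{K_0}T_z(\bU')+O(\xi)\le Du^{K_0}(\tilde\psi(z)-\eta)+O(\xi).\qedhere
\]
\end{proof}

We now fix $K\ge C/c$, with $c$ and $C$ from the last two lemmas. Define
\[
\Xi(z)=(1+u)^K\bigl(1+Du^{K_0}\tilde\psi(z)\bigr),\qquad u=u_1(\theta_0z)^A.
\]
A linking edge has no vertex of degree $\D$, so it lies in the support of no labeling. By Lemma~\ref{lem:local}, we have $Z_H=Z_B^KZ_{H_0}+o(1)$. The factors involving $\xi$ in Lemmas~\ref{lem:B} and~\ref{lem:H0} have product at most $1$, and $Du^{K_0}\ge1$. So Lemma~\ref{lem:linear} shows that, for each fixed $\theta'<\theta_0z$,
\begin{equation}\label{eq:lower}
r!\,I_p(W)\le\theta'n^rq\log(1/p)\quad\Longrightarrow\quad t(H,W)\le\bigl(\Xi(z)-\eta+o(1)\bigr)p^{|E(H)|}.
\end{equation}

\subsection{Upper bound and proof of Theorem~\ref{thm:univ}}

\begin{lemma}[Planting]\label{lem:plant}
Fix $z\in[1,2]$ and $\eps'>0$. If $n^{-1/\D}\ll p\ll1$, then there are weighted $r$-graphs $W$ with
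\[
r!\,I_p(W)\le(\theta_0z+o(1))n^rq\log(1/p),\qquad t(H,W)\ge\bigl(\Xi(z)-\eps'-o(1)\bigr)p^{|E(H)|}.
\]
\end{lemma}

\begin{proof}
Take the system from Proposition~\ref{prop:fix}(i), and average it over fine finite partitions of its spaces. This gives a system $\bU$ on finite spaces, with $y=y^*$ and with $T_z(\bU)$ as close to $\tilde\psi(z)$ as we wish.

Put $b_o=(m_o^*)^{1/L}$, and $b_s=\zeta b_o^{\ell_s}$ for $s\ne o$. Choose disjoint sets $A_s\subset[n]$ with $|A_s|=(1+o(1))b_sq^{\ell_s/L}n$. These sizes tend to infinity and are $o(n)$. For $s\ne o$, divide $A_s$ in proportion to the atoms of the corresponding space of $\bU$. Say that an $r$-set has type $\tau$ if the sorts of its points in $\bigcup_sA_s$ form $\tau$. Let $U$ equal $1$ on sets of frame type, equal the appropriate value of $U_R$ on sets of type $R$, and equal $0$ elsewhere. Put $W=p+(1-p)U$ on all $r$-sets.

By the choice of the $b_s$, the sets of type $\tau$ contribute $(1+o(1))\kappa_\tau m^*_\tau q$ to $\int U$. So $\int U=(\theta_0z+o(1))q$. Convexity gives $I_p(p+(1-p)x)\le x\log(1/p)$, and the first bound follows.

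For the second bound, choose the zero or the standard labeling on each copy of $B$. On $H_0$, choose the zero labeling or the labeling that is standard on one $B_j$. Count the injective maps that send each positively labeled vertex of sort $s$ into $A_s$, and all other vertices outside $\bigcup_sA_s$. Different choices give disjoint sets of maps. Use $W\ge U$ on the support of the labeling, and $W\ge p$ on the other edges. Edges of frame type in the support then have weight $1$. After division by $p^{|E(H)|}$, a standard copy of $B$ contributes a factor $u+o(1)$, and $B_j$ contributes a factor $(m^*)^{K_0\alpha+a_j}t(F_j',\bU)+o(1)$. By \eqref{eq:expand}, the total is $(1+u)^K(1+Du^{K_0}T_z(\bU))+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Put $\delta(z)=\Xi(z)-1$. Then $\delta=P_0+P_1\psi$, where
\[
P_0=(1+u)^K(1+Du^{K_0}N)-1,\qquad P_1=(1+u)^KDu^{K_0}.
\]
These are nonconstant polynomials in $z$ with nonnegative rational coefficients. Since $\tilde\psi$ is positive, continuous and nondecreasing, $\delta(\cdot)$ is positive, continuous and strictly increasing.

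Fix $1<z<2$. Apply \eqref{eq:lower} with $\eta=0$ at points slightly below $z$, and apply Lemma~\ref{lem:plant} at points slightly above $z$. Together they give $\rho_H(\delta(z))=\theta_0z$. Given $k$, choose $z'\in(z,2)$ with $\Xi(z')-\eta_k<\Xi(z)$. By \eqref{eq:lower} at $z'$, the lower limit of $\phi_k/\phi$ at $\delta(z)$ is at least $z'/z>1$.
\end{proof}

\subsection{Questions about small uniformity}
The value of $r_0$ given by the proof is enormous, and our analysis of $H$ covers only a bounded interval of large values of $\delta$. The method needs many independent coordinates in each edge to generate the noise in Lemma~\ref{lem:smooth}, so it says nothing about $3$-graphs. Do boundedly many blocks suffice for each $3$-graph? If so, what is the least uniformity in which they do not, and what is the least uniformity in which infinitely many phase transitions occur?

\appendix

\section{Detecting and amplifying uniformity}\label{app}

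\subsection{Proof of Lemma~\ref{lem:penalty}}
Take indices modulo $N$. Let $X_i$ be independent with laws $\mu_i$, and put
\[
D_i(u)=\int\sq{u-x}\dd(\mu_i-\lambda)(x),\qquad Z_i=9X_{i+1}-12+\frac{X_{i+2}}{70},
\]
\[
\cD=\sum_i\EE D_i(Z_i)^2+\sum_i\sum_{a=1}^{a_0}\Bigl(\int x^a\dd(\mu_i-\lambda)\Bigr)^2.
\]
We have $\int\sq{u-x}\dd\lambda(x)=|u-\frac43|^3-|u-\frac53|^3$, and the polynomial $(Z_i-x)(Z_i-x')$ is symmetric in $x,x'$. So by \eqref{eq:identities}, $\cD$ is a spline functional of the required form. It vanishes when all $\mu_i$ equal $\lambda$.

Convergence of all moments to those of $\lambda$ implies that the discrepancy tends to zero. We can therefore fix $a_0\ge2$ so that the second sum is at least a positive constant whenever $h>10^{-4}$. It remains to show that $\cD\gs h^7$ when $0<h\le10^{-4}$.

Let $\mu_i$ have discrepancy $h$, and let $F$ be the difference between the distribution functions of $\mu_i$ and $\lambda$. Then $D_i''=4F$ almost everywhere, and $F(u)+3u$ is nondecreasing. Start at a point where $|F|\ge13h/14$. Move right if $F$ is positive there, and left otherwise. This gives an interval of length $h/7$ inside $[\frac12,\frac52]$ on which $F$ has constant sign and $|F|\ge h/2$.

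Cut this interval into five parts of length $\ell=h/35$. Let $u_1,u_2,u_3$ be any points in the first, third and fifth parts. The second divided difference of $D_i$ at these points has absolute value at least $h$, and at most $2\ell^{-2}\max_j|D_i(u_j)|$. Hence $|D_i|\ge h\ell^2/2$ throughout one of the parts, say $[a,a+\ell]$.

Put $b=70(a+12-9X_{i+1})$. The event $b\in[\frac43,\frac32]$ says that $X_{i+1}$ lies in a subinterval of $I$ of $\lambda$-measure $1/1260$. Its probability is at least $1/1260-2h\ge1/2000$. On this event, $[b,b+2h]\subseteq I$, so $X_{i+2}$ lies in that interval with conditional probability at least $6h-2h$. Thus $\PP(Z_i\in[a,a+\ell])\gs h$, and $\EE D_i(Z_i)^2\gs h^7$.\qed

\subsection{Proof of Lemma~\ref{lem:smooth}}
Fourier decay for products of non-concentrated variables is a sum-product phenomenon, established in great generality by Bourgain \cite{Bou}. Here it suffices to iterate an elementary bilinear estimate, a form of the double large sieve \cite{BI}, which we prove for completeness.

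Write $\ee(x)=\exp(2\pi ix)$. Call a random variable \emph{$\eta$-spread} if it gives probability $O(\eta)$ to every interval of length $\eta$. We claim that if $Y,Y'$ are independent, bounded and $\eta$-spread, then
\begin{equation}\label{eq:bilinear}
|\EE\ee(\xi YY')|\ls|\xi|^{-1/6}\qquad\text{for }1\le|\xi|\le\eta^{-3/2}.
\end{equation}
Both variables give probability $O(Q)$ to intervals of length $1/|\xi|$, where $Q=\eta+1/|\xi|\le2|\xi|^{-2/3}$. Let $g(t)=\EE\ee(tY)$, and let $\chi$ be a Schwartz function whose Fourier transform equals $1$ on the range of $Y$. Then $g=g*\chi$, so $|g|^2\ls|g|^2*|\chi|$. The decay of $\chi$ and the boundedness of $Y'$ give $\EE|\chi(\xi Y'-t)|\ls Q/(1+t^2/\xi^2)$. With $\tilde Y$ an independent copy of $Y$, we obtain
\[
|\EE\ee(\xi YY')|^2\le\EE|g(\xi Y')|^2\ls Q\int\frac{|g(t)|^2\dd t}{1+t^2/\xi^2}=\pi Q|\xi|\,\EE\exp\bigl(-2\pi|\xi||Y-\tilde Y|\bigr)\ls Q^2|\xi|.
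\]
This proves \eqref{eq:bilinear}.

Let $\Gamma_0$ be a single variable. Let $\Gamma_{j+1}$ be a sum of twelve products of two copies of $\Gamma_j$, with all copies in disjoint variables. Suppose that $h>0$, and put $h_j=h^{(3/2)^j}$. Then $\Gamma_0(X)$ is $h_0$-spread. If each copy of $\Gamma_j(X)$ is $h_j$-spread, then \eqref{eq:bilinear} gives
\[
|\EE\ee(\xi\Gamma_{j+1}(X))|\ls|\xi|^{-2}\qquad\text{for }1\le|\xi|\le1/h_{j+1}.
\]
Esseen's inequality \cite{Ess} states that $\PP(Y\in[a,a+\eta])\ls\eta\int_{|\xi|\le1/\eta}|\EE\ee(\xi Y)|\dd\xi$. So $\Gamma_{j+1}(X)$ is $h_{j+1}$-spread, and the induction continues. Note that $h_5\le h^7$.

Let $G$ be $3(X_1+\dots+X_{14})$ plus seven copies of $\Gamma_5$, all in disjoint variables. For integers $j\ge1$ we have $\int\ee(3jx)\dd\lambda=0$, so integration by parts gives $|\EE\ee(3jX_i)|\ls jh$. Therefore
\[
|\EE\ee(jG(X))|\ls\min\{(jh)^{14},\,j^{-14}\}\le h^7\qquad\text{for }1\le j\le h^{-7}.
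\]
The estimate follows from the expansion $B_2(\{x\})=\sum_{j\ge1}\cos(2\pi jx)/(\pi j)^2$, in which the terms with $j>h^{-7}$ contribute $O(h^7)$. If $h=0$, then $3X_1$ is uniform on $[4,5]$ and independent of the other summands. So $G(X)$ is uniform modulo $1$, and the expectation in the lemma vanishes.\qed

\end{document}
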